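# MARGINAL RELAXATIONS FOR NETWORK DESIGN PROBLEMS WITH MULTIPLE ORIGINS AND DESTINATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended formulation of fixed charge network design labels flow by origin-destination pair, although each of its linking constraints reads at most one label. This paper measures what is lost when the two labels are tracked separately. Assume nonnegative costs, and let $\kappa\ge1$ bound the ratio of any partial capacity to the smallest supply or demand of its commodity. The resulting *marginal relaxation* is within a factor $2\sqrt\kappa$ of the continuous relaxation of the extended formulation. This is best possible up to a constant, whereas keeping a single label can lose a factor $\kappa$. On uncapacitated two-way networks with symmetric costs, the better of the two single-label relaxations loses only $O(\log^2\tau)$, and can lose $\Omega(\log\tau/\log\log\tau)$. Here $\tau$ bounds the ratio of the total supply of a commodity to its smallest supply or demand.

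**Key words :** Fixed charge network design, extended formulation, aggregation, worst-case analysis.

**Résumé**

Nous mesurons ce que perd la formulation étendue d'un problème de conception de réseau, à coûts non négatifs, lorsque l'origine et la destination du flot sont suivies séparément. Le pire facteur est d'ordre $\sqrt\kappa$, où $\kappa$ borne le rapport entre une capacité partielle et la plus petite offre ou demande du produit. Sur les réseaux symétriques sans capacités, il est au plus polylogarithmique en $\tau$, le rapport analogue pour l'offre totale.

**Mots-clés :** Conception de réseau, formulation étendue, agrégation.

## 1 Introduction

When a commodity has several origins and several destinations, the usual linking constraints of fixed charge network design may give poor bounds. Gendron and Crainic [5] observed this in their experiments, and pointed to an *extended formulation*, derived from the work of Rardin and Choe [10], as a possible remedy. This formulation needs a copy of the network for each origin-destination pair. Yet its additional linking constraints only limit the flow that comes from one origin, or the flow that goes to one destination. No linking constraint refers to a pair.

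Are the pairs needed, then? One may keep one copy of the network per origin and one per destination, and require the two families to agree on the total flows and on the amounts shipped. We call this the *marginal relaxation*. One may also keep a single family, which gives two *one-sided relaxations*. The same question arises from an algorithmic remark in [5], namely that the linking subproblem of the extended formulation can be solved by sorting. We show that this fails for general Lagrangean multipliers, that it holds for additive ones, and that the best additive multipliers give exactly the marginal bound.

Table 1 gives our bounds on the worst ratio between the continuous relaxation of the extended formulation and these smaller relaxations. The parameters $\kappa$ and $\tau$ are defined in Section 2. With integer data, neither exceeds the largest total supply of a commodity. All costs are nonnegative.

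| Relaxation | General networks | Uncapacitated two-way networks, symmetric costs |
|---|---|---|
| Better one-sided | $\kappa$ | between $\Omega(\log\tau/\log\log\tau)$ and $O(\log^2\tau)$ |
| Marginal | between $\sqrt\kappa/3$ and $2\sqrt\kappa$ | $O(\log\tau)$ |

Table 1: Worst-case ratios (the lower bounds hold on infinite families of instances)

Section 2 defines the formulations and reviews related work. Section 3 treats the linking subproblem and proves the bounds for general networks. Two-way networks are the subject of Section 4, and Section 5 lists the questions that remain open.

## 2 Formulations

This section states the extended formulation, derives the smaller relaxations from it, and places them in the literature.

We follow the notation of [5]. The network $G=(N,A)$ is directed. Each commodity $p\in P$ has disjoint sets $O(p)$ of origins and $D(p)$ of destinations, with positive supplies $o_k^p$ and demands $d_l^p$ of equal total $t_p$. Origins and destinations are called *terminals*, and the supply or demand of a terminal $v$ is its *size* $m_v^p$. Arc $a$ has a total capacity $u_a$, partial capacities $b_a^p\le\min(u_a,t_p)$, routing costs $c_a^p\ge0$ and a fixed cost $f_a\ge0$. An instance is *uncapacitated* if $b_a^p=t_p$ and $u_a=\sum_pt_p$ throughout. All instances are assumed feasible. With $\delta_p=\min_vm_v^p$, we set

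$$\kappa=\max\Big\{1,\ \max_{p,a}\ b_a^p/\delta_p\Big\},\qquad \tau=\max_p\ t_p/\delta_p .$$

For an arc vector $z$, we write $\partial z(i)$ for the outflow minus the inflow at node $i$. The unit vector of node $i$ is $\chi_i$. The indices $k$ and $l$ range over origins and destinations, respectively.

### 2.1 Extended Formulation

Let $q^{pkl}$ be the amount of commodity $p$ shipped from $k$ to $l$, and $w^{pkl}$ the arc flow that carries it. The continuous relaxation $CE$ of the extended formulation is:

$$Z(CE)=\min\ \sum_{p}c^p\cdot x^p+f\cdot y\tag{1}$$

- *Shipment constraints*
$$\sum_lq^{pkl}=o_k^p,\qquad\sum_kq^{pkl}=d_l^p,\qquad q\ge0\tag{2}$$
- *Weak and strong linking constraints*
$$\sum_px_a^p\le u_ay_a,\qquad x_a^p\le b_a^py_a,\qquad0\le y_a\le1\tag{3}$$
- *Extended linking constraints*
$$0\le x_a^{pv}\le\min(b_a^p,m_v^p)\,y_a\qquad\forall v\in O(p)\cup D(p)\tag{4}$$
- *Total flow constraints*
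$$x^p=\sum_kx^{pk}=\sum_lx^{pl}\tag{5}$$
- *Flow conservation constraints*
$$\partial w^{pkl}=q^{pkl}(\chi_k-\chi_l),\qquad w\ge0\tag{6}$$
- *Marginal flow constraints*
$$x^{pk}=\sum_lw^{pkl},\qquad x^{pl}=\sum_kw^{pkl}\tag{7}$$

In [5], the supply and demand equations are written on gross flows. We use net flows, so that a circulation through a terminal cannot count as a shipment. The two versions agree when no arc enters an origin or leaves a destination.

### 2.2 Marginal and One-Sided Relaxations

The *marginal relaxation* $CM$ replaces (6) and (7) by their consequences

$$\partial x^{pk}=\sum_lq^{pkl}(\chi_k-\chi_l)\tag{8}$$
$$\partial x^{pl}=\sum_kq^{pkl}(\chi_k-\chi_l).\tag{9}$$

For each arc and commodity, it has $|O(p)|+|D(p)|$ labelled flow variables instead of $|O(p)|\,|D(p)|$.

The *origin relaxation* $CO$ is obtained from $CM$ by deleting the vectors $x^{pl}$, together with (9) and the parts of (4) and (5) that contain them. The *destination relaxation* $CD$ is defined symmetrically. Thus

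$$\max\{Z(CO),Z(CD)\}\le Z(CM)\le Z(CE).$$

### 2.3 Related Problems and Formulations

With a single origin per commodity, $CD$ and $CE$ coincide. Rardin and Wolsey [11] describe the projection of the extended formulation in the uncapacitated single-source case. Croxton, Gendron and Magnanti [4] study disaggregation for piecewise linear costs. Chouman, Crainic and Gendron [3] compare aggregated and disaggregated commodities, and Kazemi et al. [7] introduce partial aggregations between the two. We know of no earlier bound on $Z(CE)/Z(CM)$ better than the elementary factor $\kappa$.

Several ideas used below have precedents. Reconciling a path system built from the origins with one built from the destinations is the theme of Pym's linkage theorem [8], which suggested Proposition 4 but is not used in its proof. A square root arises from a similar balance between lightly and heavily shared arcs in the work of Chekuri et al. [2] on directed Steiner networks. Counting terminals at dyadic scales is familiar from Bourgain's embedding [1]. Finally, when routing costs vanish, Räcke's oblivious routing theorem [9] gives an $O(\log|N|)$ counterpart of Proposition 7. That argument needs a common matrix $q$, which the two one-sided relaxations do not supply.

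## 3 Relaxations

We first identify $Z(CM)$ as a Lagrangean bound. We then introduce the dual objects used in the remaining proofs, and compare the relaxations on general networks.

### 3.1 Linking Subproblems

Relax the equations in (6) with multipliers $\pi_i^{pkl}$. The subproblem splits into one transportation problem per commodity, in the variables $q$, and one *linking subproblem* per arc. Call the multipliers *additive* if $\pi_i^{pkl}=\pi_i^{pk}+\pi_i^{pl}$.

**Proposition 1**

a) *For general multipliers, the order of the modified routing costs does not determine an optimal solution to a linking subproblem.*

b) *For additive multipliers, the linking subproblems can be solved by sorting, and the best Lagrangean bound is $Z(CM)$.*

**Proof:**

For part a), take one commodity with two unit origins and two unit destinations, and an open arc with $b_a=u_a=2$. The subproblem is a bipartite matching problem, and the multipliers can produce any cost matrix. The matrices

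$$\begin{pmatrix}-5&-4\\-3&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-9&-4\\-3&-1\end{pmatrix}$$

have their entries in the same order. The unique optimum is the antidiagonal for the first and the diagonal for the second.

For part b), relaxing (6) with additive multipliers amounts to relaxing (8) and (9). The variables $w$ then occur only in (7). Given (5), these constraints are satisfied by $w_a^{pkl}=x_a^{pk}x_a^{pl}/x_a^p$, where $0/0=0$. Each linking subproblem is positively homogeneous in its flows and $y_a$, so it has an optimum with $y_a\in\{0,1\}$. By linear programming duality, as in Geoffrion [6], the best bound is $Z(CM)$.

Now let $y_a=1$. The cheapest way to carry a given amount of commodity $p$ fills the variables $x_a^{pk}$ in order of increasing cost, and likewise the variables $x_a^{pl}$. The resulting cost is a convex piecewise linear function of the amount, with at most $|O(p)|+|D(p)|$ pieces. It remains to sort the pieces of all commodities by slope, and to take those of negative slope until $u_a$ is reached. $\square$

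### 3.2 Routings, Prices and Potentials

From now on we treat one commodity at a time, drop the index $p$, and rescale flows so that the smallest terminal size is 1.

A *routing* assigns nonnegative weights to simple paths from origins to destinations, in such a way that the paths having terminal $v$ as an end weigh $m_v$ in total. The *load* of a family of paths on an arc is the weight of those that use it. The *load of $v$* is the load of the paths having $v$ as an end. It never exceeds $m_v$.

Suppose that each commodity has a routing in which every terminal $v$ has load at most $m_vy$, and that the total loads satisfy (3) with $y$. Then these routings define a feasible solution to $CE$.

For an arc vector $\xi\ge0$, let $\xi(R)$ be the length of a walk $R$, and $\operatorname{dist}(i,j;\xi)$ the distance from $i$ to $j$, possibly infinite. A *price system* consists of real numbers $\mu_k,\nu_l$ and nonnegative arc vectors $\xi,\alpha^k,\beta^l$ such that

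$$\nu_l-\mu_k\le(\xi+\alpha^k+\beta^l)(R)\qquad\text{for every walk }R\text{ from }k\text{ to }l.\tag{10}$$

We put $\bar\alpha=\sum_ko_k\alpha^k$, $\bar\beta=\sum_ld_l\beta^l$ and $\omega=\bar\alpha+\bar\beta$.

**Proposition 2**

*Let $X,Y$ be nonnegative arc vectors. There is a routing with total load at most $X$, in which each terminal $v$ has load at most $m_vY$, if and only if every price system satisfies*

$$\sum_ld_l\nu_l-\sum_ko_k\mu_k\le\xi\cdot X+\omega\cdot Y.$$

**Proof:**

Apply Farkas' lemma to the linear system in the path weights. Since lengths are nonnegative, (10) holds for walks as soon as it holds for simple paths. $\square$

Given a price system and a number $s>0$, define

$$\varphi_s^k(i)=\mu_k+\operatorname{dist}(k,i;\ \xi+\alpha^k+\bar\beta/s),\qquad\psi_s^l(i)=\nu_l-\operatorname{dist}(i,l;\ \xi+\beta^l+\bar\alpha/s),$$

and let $\lambda=\xi+\omega/s$. For a function $h:N\to\mathbb R$, origin $k$ is *exceptional at $i$* if $\varphi_s^k(i)<h(i)$, and destination $l$ is *exceptional at $i$* if $\psi_s^l(i)>h(i)$. We call $h$ an *$s$-potential* if:

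- $h(j)-h(i)\le\lambda_{ij}$ on every arc $(i,j)$;
- at every node, the exceptional origins have total size less than $s$, and so have the exceptional destinations.

These definitions and the next result do not require origins and destinations to be disjoint. We use this freedom in Section 4.

**Proposition 3**

*Every price system has an $s$-potential, for every $s>0$.*

**Proof:**

Let $H^+(i)$ be the least real $z$ such that the origins with $\varphi_s^k(i)\le z$ have total size at least $s$, or $+\infty$ if there is none. Let $H^-(j)$ be the greatest real $z$ such that the destinations with $\psi_s^l(j)\ge z$ have total size at least $s$, or $-\infty$ if there is none. We claim that

$$H^-(j)\le H^+(i)+\operatorname{dist}(i,j;\lambda).\tag{11}$$

We may assume that the three terms are finite. Draw $k$ among the origins with $\varphi_s^k(i)\le H^+(i)$, with probability proportional to size. Independently, draw $l$ in the same way among the destinations with $\psi_s^l(j)\ge H^-(j)$. Then $\mathbb E\,\alpha^k\le\bar\alpha/s$ and $\mathbb E\,\beta^l\le\bar\beta/s$.

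Let $R_k$ and $R_l$ be paths attaining $\varphi_s^k(i)$ and $\psi_s^l(j)$, and let $R$ be a $\lambda$-shortest path from $i$ to $j$. Apply (10) to the walk formed by $R_k$, $R$ and $R_l$. Since $R_k$ does not depend on $l$, nor $R_l$ on $k$, taking expectations gives

$$\mathbb E(\nu_l-\mu_k)\le\mathbb E\,(\xi+\alpha^k+\bar\beta/s)(R_k)+\lambda(R)+\mathbb E\,(\xi+\beta^l+\bar\alpha/s)(R_l).$$

This reads $\mathbb E\,\psi_s^l(j)\le\mathbb E\,\varphi_s^k(i)+\lambda(R)$, and (11) follows.

Choose a real number $M\ge\max_jH^-(j)$, and set

$$h(j)=\min\Big\{M,\ \min_i\big(H^+(i)+\operatorname{dist}(i,j;\lambda)\big)\Big\}.$$

This function is finite and satisfies the arc inequalities. By (11), $H^-\le h\le H^+$, which gives the condition on exceptional terminals. $\square$

### 3.3 Relative Strength of the Relaxations

The next proposition is the central result. It turns two unrelated decompositions of a flow, one by origin and one by destination, into a single decomposition that is spread out with respect to both.

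**Proposition 4**

*Suppose that all sizes are at least 1, that $q$, $x$ and the vectors $x^v$ satisfy (2), (5), (8) and (9), and that $0\le x^v\le m_vy$ for every terminal $v$. For every $s\ge1$, there is a routing with total load at most $x$ in which every terminal $v$ has load at most $m_v(sy+x/s)$.*

**Proof:**

We verify the condition of Proposition 2. Fix a price system and an $s$-potential $h$. Write $\varphi^k=\varphi_1^k$ and $\psi^l=\psi_1^l$.

Since sizes are at least 1, we have $\bar\alpha\ge\alpha^k$ and $\bar\beta\ge\beta^l$. Hence (10) gives $\psi^l\le\varphi^k$ at every node. Let $\Pi^{kl}(i)$ be the median of $\psi^l(i)$, $h(i)$ and $\varphi^k(i)$. The key observation is that this median is additive in $k$ and $l$:

$$\Pi^{kl}=F^k+G^l,\qquad F^k=\min(h,\varphi^k),\qquad G^l=\max(\psi^l-h,0).$$

Moreover,

$$\Pi^{kl}(k)\le\varphi^k(k)=\mu_k,\qquad\Pi^{kl}(l)\ge\psi^l(l)=\nu_l.\tag{12}$$

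Let $O_i=\{k:\varphi^k(i)<h(i)\}$ and $D_j=\{l:\psi^l(j)>h(j)\}$. As $\varphi^k\ge\varphi_s^k$ and $\psi^l\le\psi_s^l$, each of these sets has total size less than $s$. For an arc $a=(i,j)$, we bound $\Delta_a^{kl}=\Pi^{kl}(j)-\Pi^{kl}(i)$ in three cases.

- If $k\in O_i$, then $\Pi^{kl}(i)=\varphi^k(i)$ and $\Pi^{kl}(j)\le\varphi^k(j)$. So $\Delta_a^{kl}\le\xi_a+\alpha_a^k+\bar\beta_a$.
- If $l\in D_j$, then $\Pi^{kl}(j)=\psi^l(j)$ and $\Pi^{kl}(i)\ge\psi^l(i)$. So $\Delta_a^{kl}\le\xi_a+\beta_a^l+\bar\alpha_a$.
- Otherwise, $\Pi^{kl}(i)\ge h(i)$ and $\Pi^{kl}(j)\le h(j)$. So $\Delta_a^{kl}\le\xi_a+\omega_a/s$.

Both $\alpha_a^k+\bar\beta_a$ and $\beta_a^l+\bar\alpha_a$ are at most $\omega_a$. Therefore, in all cases,

$$\Delta_a^{kl}\le\xi_a+\frac{\omega_a}s+\Big(1-\frac1s\Big)\Big[\mathbf 1_{k\in O_i}\,(\alpha_a^k+\bar\beta_a)+\mathbf 1_{l\in D_j}\,(\beta_a^l+\bar\alpha_a)\Big].\tag{13}$$

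Set $\tilde w_a^{kl}=x_a^kx_a^l/x_a$. These numbers need not conserve flow, but their marginals are $x_a^k$ and $x_a^l$. Additivity, followed by (8), (9) and (12), gives

$$\begin{aligned}\sum_{a,k,l}\tilde w_a^{kl}\Delta_a^{kl}&=\sum_k\sum_{(i,j)}x_{ij}^k\big(F^k(j)-F^k(i)\big)+\sum_l\sum_{(i,j)}x_{ij}^l\big(G^l(j)-G^l(i)\big)\\&=\sum_{k,l}q^{kl}\big(\Pi^{kl}(l)-\Pi^{kl}(k)\big)\ \ge\ \sum_ld_l\nu_l-\sum_ko_k\mu_k.\end{aligned}$$

On the other hand, $x_a^k\le o_ky_a$ implies

$$\sum_{k\in O_i}x_a^k(\alpha_a^k+\bar\beta_a)\le y_a(\bar\alpha_a+s\bar\beta_a).$$

Similarly, the destinations in $D_j$ contribute at most $y_a(\bar\beta_a+s\bar\alpha_a)$. By (13),

$$\sum_{a,k,l}\tilde w_a^{kl}\Delta_a^{kl}\le\xi\cdot x+\frac{\omega\cdot x}s+\Big(1-\frac1s\Big)(s+1)\,\omega\cdot y\le\xi\cdot x+\omega\cdot(sy+x/s).\qquad\square$$

We can now determine the worst-case loss of each relaxation.

**Proposition 5**

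a) *Every instance satisfies $Z(CE)\le2\sqrt\kappa\;Z(CM)$.*

b) *For every integer $n\ge2$, there is an uncapacitated single-commodity instance with $\kappa=n^2$ and $Z(CE)\ge\frac13\sqrt\kappa\;Z(CM)>0$.*

c) *Every instance satisfies $Z(CE)\le\kappa\min\{Z(CO),Z(CD)\}$. For every integer $\kappa\ge1$, there is an instance with $Z(CE)=\kappa Z(CO)=\kappa Z(CD)>0$.*

**Proof:**

For part a), take an optimal solution to $CM$, and apply Proposition 4 to each commodity with $s=\sqrt\kappa$. After rescaling, (3) gives $x\le\kappa y$, so every terminal $v$ has load at most $2\sqrt\kappa\,m_vy$. Put $y'_a=\min\{1,2\sqrt\kappa\,y_a\}$. Total loads have not increased and $y'\ge y$, so (3) still holds. We obtain a solution to $CE$ whose routing cost is no larger and whose fixed cost is at most $2\sqrt\kappa$ times larger.

For part b), take the following nodes:

- origins $k=1,\dots,n^2$, each of supply 2;
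- destinations $l=1,\dots,n$, each of demand $n$, and a destination $0$ of demand $n^2$;
- a pool node $g$, and a hub $v_{kl}$ for each origin $k$ and each $l\ge1$.

The arcs are $(k,g)$, $(k,v_{kl})$, $(g,v_{kl})$, $(v_{kl},l)$ and $(v_{kl},0)$. Arc $(g,v_{kl})$ has fixed cost $n$, arc $(v_{kl},l)$ has fixed cost 2, and all other costs vanish. Here $t=2n^2$ and $\delta=2$, so $\kappa=n^2$.

Put flow 1 on each arc $(k,g)$ and flow $1/n$ on every other arc. We decompose this flow in two ways.

- *By origin.* Origin $k$ sends $1/n$ along each path $(k,v_{kl},0)$. Its remaining unit goes to $g$ and is divided equally among the $n^3$ paths $(g,v_{k'l},l)$.
- *By destination.* Destination $l\ge1$ receives $1/n$ along each path $(k,v_{kl},l)$. Destination 0 receives all the flow that passes through $g$.

Both decompositions ship $q^{k0}=1$ and $q^{kl}=1/n$ for $l\ge1$. They satisfy the linking constraints with $y=1/n^3$ on $(g,v_{kl})$, $y=1/n^2$ on $(v_{kl},l)$, and $y=1$ elsewhere. Hence

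$$Z(CM)\le n^3\Big(\frac n{n^3}+\frac2{n^2}\Big)=3n.$$

Now consider a solution to $CE$ and its flow on an arc $(v_{kl},l)$, all of which is destined for $l$. The part that originates at $k$ is at most $2y_{(v_{kl},l)}$. The rest has passed through $(g,v_{kl})$, so it is at most $ny_{(g,v_{kl})}$. Summing over the hubs shows that the fixed cost is at least the total demand of destinations $1,\dots,n$. Thus $Z(CE)\ge n^2$, and $Z(CM)>0$ by part a).

For part c), any path decomposition of a flow $x$ feasible for $CO$ or $CD$, with cycles discarded, gives each terminal a load at most $x\le\kappa y$. The upper bound follows as in part a).

For equality, take an uncapacitated instance with $\kappa$ unit origins and $\kappa$ unit destinations. Give each terminal $v$ an auxiliary node $v'$, and include the arcs $(k,k')$, $(k',l)$, $(k,l')$ and $(l',l)$ for all $k,l$. Arcs $(k,k')$ and $(l',l)$ have fixed cost 1, and all other costs vanish. In $CE$, (4) forces $y\ge x$ on each costly arc, so $Z(CE)\ge\kappa$. In $CO$, send $1/\kappa$ along every path $(k,l',l)$ and set $y_{(l',l)}=1/\kappa$. This gives $Z(CO)\le1$, and $Z(CD)\le1$ by symmetry. $\square$

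The proof of part a) only raises design variables. It therefore remains valid when both relaxations restrict $y$ to the convex hull of the binary designs that satisfy the knapsack inequalities of [5].

## 4 Two-Way Networks

Throughout this section, instances are uncapacitated, and every arc has an opposite arc with the same fixed and routing costs. We call such instances *two-way*. We first bound the loss of the marginal relaxation, and then turn to the one-sided ones.

A pair of opposite arcs is an *edge*. Loads are now measured on edges, by adding the two directions. Proposition 2 remains true, with price systems whose lengths are the same in both directions. An $s$-potential then satisfies $|h(i)-h(j)|\le\lambda_{ij}$. Note also that, in an uncapacitated instance, the flow inequalities in (3) follow from (4) and (5).

### 4.1 Marginal Relaxation

Write $z^+=\max(z,0)$. Given an $s$-potential $h$, set

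$$\varepsilon(R)=\min\{(h(k)-\mu_k)^+,\lambda(R)\}$$

for a path $R$ that starts at an origin $k$, and

$$\varepsilon(R)=\min\{(\nu_l-h(l))^+,\lambda(R)\}$$

for a path that starts at a destination $l$. The following estimate serves in both upper bounds.

**Proposition 6**

*Consider paths $R$ with weights $z_R$, all starting at origins or all starting at destinations. Suppose that their total load is at most $X$, and that those starting at $v$ have load at most $m_vY$. Then*

$$\sum_Rz_R\,\varepsilon(R)\le2\,\xi\cdot X+5\,\omega\cdot Y.$$

**Proof:**

By symmetry, we only treat origins. Let $R$ start at $k$. Let $R'$ be its initial part, up to the first node $i$ at which $k$ is not exceptional. If there is no such node, let $R'=R$, in which case $\varepsilon(R)\le\lambda(R')$. Otherwise,

$$h(k)-\mu_k\le\lambda(R')+h(i)-\mu_k\le\lambda(R')+\varphi_s^k(i)-\mu_k\le\lambda(R')+(\xi+\alpha^k+\bar\beta/s)(R').$$

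In both cases, $\varepsilon(R)\le(2\xi+\alpha^k+2\omega/s)(R')$.

Origin $k$ is exceptional at one end of every edge of $R'$. The parts $R'$ therefore have total load at most $2sY$. Summing gives the bound $2\,\xi\cdot X+\bar\alpha\cdot Y+4\,\omega\cdot Y$. $\square$

**Proposition 7**

*Every two-way instance satisfies $Z(CE)\le\big(60\lceil\log_2\tau\rceil+3\big)Z(CM)$.*

**Proof:**

Take an optimal solution to $CM$ and fix a commodity. Let $X$ and $Y$ be the sums of $x$ and $y$ over the two arcs of each edge, and let $L=\lceil\log_2\tau\rceil$. Fix a price system. For $0\le r\le L$, let $\lambda_r=\xi+2^{-r}\omega$, let $h_r$ be a $2^r$-potential, and put

$$\rho_r^{kl}=\operatorname{dist}(k,l;\lambda_r),\qquad E_r^{kl}=\min\{(h_r(k)-\mu_k)^+,\rho_r^{kl}\}+\min\{(\nu_l-h_r(l))^+,\rho_r^{kl}\}.$$

By (8), the flow $x^k$ contains paths from $k$ to each $l$ of total weight $q^{kl}$. By (9), $x^l$ contains paths from each $k$ to $l$ of the same total weight, which we reverse. Proposition 6, applied to the two families, gives

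$$\sum_{k,l}q^{kl}E_r^{kl}\le4\,\xi\cdot X+10\,\omega\cdot Y.\tag{14}$$

Fix a pair with $q^{kl}>0$, omit the superscripts, and let $\gamma=\nu_l-\mu_k$. We claim that

$$\gamma\le\tfrac32\rho_L+3\sum_{r=1}^LE_r.\tag{15}$$

Suppose that $\gamma>\frac32\rho_L$. Since $\omega\ge\alpha^k+\beta^l$, we have $\rho_0\ge\gamma$. The first index $r$ with $\rho_r\le2\gamma/3$ is therefore positive, and $\rho_r\ge\rho_{r-1}/2>\gamma/3$. The two positive parts in $E_r$ add up to at least

$$\gamma-\big(h_r(l)-h_r(k)\big)\ge\gamma-\rho_r\ge\gamma/3.$$

Hence $E_r\ge\gamma/3$, which proves (15).

Finally, $X\le2^LY$, so $\sum q^{kl}\rho_L^{kl}\le\lambda_L\cdot X\le\xi\cdot X+\omega\cdot Y$. Multiply (15) by $q^{kl}$, sum, and use (14). This verifies the condition of Proposition 2 for the vectors $(12L+\frac32)X$ and $(30L+\frac32)Y$. Giving both arcs of each edge $e$ the design value $\min\{1,(30L+\frac32)Y_e\}$ yields the result. $\square$

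### 4.2 One-Sided Relaxations

Solutions to $CO$ and $CD$ need not agree on the flows, nor even on the amounts shipped. On two-way networks they can still be combined, in contrast with part c) of Proposition 5.

**Proposition 8**

*Every two-way instance satisfies $Z(CE)\le200\,(2+\log_2\tau)^2\,\big(Z(CO)+Z(CD)\big)$.*

**Proof:**

Take optimal solutions to $CO$ and $CD$, and fix a commodity. Let $X$ and $Y$ be the sums of $x$ and $y$ over both solutions and both arcs of each edge. Let $L=\lfloor\log_2\tau\rfloor+2$. We extend the notation by $o_v=0$ at destinations and $d_v=0$ at origins.

We first construct a *relay plan*, in which flow may be handed over at intermediate terminals. We then convert it into a routing.

*Step 1: a relay plan.* We show that there are weights on simple paths between distinct terminals, of either kind, such that:

- at each terminal $v$, the weight starting minus the weight ending equals $o_v-d_v$;
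- the total load is at most $20LX$;
- each terminal $v$ has load at most $100L\,m_vY$.

By Farkas' lemma, it suffices to consider numbers $\theta_v$ and edge lengths $\xi,\alpha^v\ge0$ with $\theta_v-\theta_u\le(\xi+\alpha^u+\alpha^v)(R)$ for every walk $R$ from a terminal $u$ to a terminal $v$. We must prove that

$$\sum_v(d_v-o_v)\theta_v\le20L\,\xi\cdot X+100L\,\omega'\cdot Y,\qquad\text{where }\omega'=\sum_vm_v\alpha^v.\tag{16}$$

These data form a price system in which every terminal is both an origin and a destination, with $\mu=\nu=\theta$, $\beta^v=\alpha^v$ and $\omega=2\omega'$. For $0\le r\le L$, let $\lambda_r=\xi+2^{-r}\omega$ and let $h_r$ be a $2^r$-potential.

No terminal is exceptional for $h_0$, so $h_0(v)=\theta_v$. All terminals together have size $2t<2^L$, so we may take $h_L=0$. With $g_r=h_{r-1}-h_r$, we thus have $\theta=\sum_{r=1}^Lg_r$ on the terminals.

Let $\mathcal Q$ consist of path decompositions of the flows $x^k$ of the $CO$ solution, together with reversed path decompositions of the flows $x^l$ of the $CD$ solution. Cycles are discarded. In $\mathcal Q$, the weight starting at any terminal $v$ and the weight ending there both equal $m_v$. The total load is at most $X$, and the paths starting at $v$ have load at most $m_vY$.

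For $R\in\mathcal Q$, denote its weight by $z_R$, its first node by $u$ and its last node by $v$. Put

$$\varepsilon_r(R)=\min\{|h_r(u)-\theta_u|,\lambda_r(R)\}.$$

Apply Proposition 6 twice, viewing $u$ first as an origin and then as a destination. This gives

$$\sum_Rz_R\,\varepsilon_r(R)\le B:=4\,\xi\cdot X+20\,\omega'\cdot Y.$$

Now $|g_r(u)|\le|h_{r-1}(u)-\theta_u|+|h_r(u)-\theta_u|$ and $|g_r(v)-g_r(u)|\le(\lambda_{r-1}+\lambda_r)(R)$. Since $\lambda_r\le\lambda_{r-1}\le2\lambda_r$, it follows that

$$\min\{|g_r(u)|,|g_r(v)-g_r(u)|\}\le2\varepsilon_{r-1}(R)+3\varepsilon_r(R).$$

Any two real numbers $a,a'$ satisfy $|a'-a|\le|a'|-|a|+2\min\{|a|,|a'-a|\}$. Apply this to $a=g_r(u)$ and $a'=g_r(v)$, and sum over $\mathcal Q$. The terms $|g_r(v)|-|g_r(u)|$ cancel, because equal weights start and end at each terminal. Hence

$$\sum_Rz_R\,|g_r(v)-g_r(u)|\le10B.$$

Summing over $r$ gives $\sum_Rz_R|\theta_v-\theta_u|\le10LB$. Each of the two halves of $\mathcal Q$ contributes at least the left-hand side of (16) to this sum. That left-hand side is therefore at most $5LB$, as required.

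*Step 2: a routing.* Let $S_{uv}$ be the weight of the relay paths from $u$ to $v$. By cancelling weight around cycles, we may assume that the support of $S$ is acyclic. Put

$$I_v=\sum_uS_{uv},\qquad T_v=I_v+o_v=\sum_uS_{vu}+d_v.$$

Release $o_k$ units at each origin $k$. At terminal $v$, a fraction $d_v/T_v$ of the flow stops, and a fraction $z/T_v$ takes each relay path of weight $z$ that starts at $v$. By induction in topological order, $T_v$ units are handled at $v$. Each relay path thus carries exactly its weight, and all demands are met.

Fix an origin $k$, and let $\sigma_v$ be the fraction of the flow handled at $v$ that was released at $k$. The flow from $k$ has load at most $100L\big(\sum_vm_v\sigma_v\big)Y$. We have $\sum_ld_l\sigma_l=o_k$ and $o_k\sigma_k\le o_k$, so it remains to bound the contribution of the other origins.

The fractions satisfy $T_v\sigma_v=\sum_uS_{uv}\sigma_u+o_k\mathbf 1_{v=k}$. For the concave function $\eta(z)=-z\ln z$, with $\eta(0)=\eta(1)=0$, we claim that

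$$T_v\,\eta(\sigma_v)\ge\sum_uS_{uv}\,\eta(\sigma_u)+o_v\sigma_v\mathbf 1_{v\ne k}.\tag{17}$$

If $v=k$ or $v$ is a destination, this is Jensen's inequality. If $v$ is another origin and $I_v=0$, both sides vanish. In the remaining case, Jensen's inequality gives

$$\sum_uS_{uv}\,\eta(\sigma_u)\le I_v\,\eta\Big(\frac{T_v\sigma_v}{I_v}\Big)=T_v\,\eta(\sigma_v)+T_v\sigma_v\ln\frac{I_v}{T_v}\le T_v\,\eta(\sigma_v)-o_v\sigma_v.$$

Summing (17) over $v$ and using concavity once more,

$$\sum_{v\ne k}o_v\sigma_v\le\sum_ld_l\,\eta(\sigma_l)\le t\,\eta(o_k/t)\le o_k\ln\tau.$$

Hence the flow from $k$ has load at most $100L(2+\ln\tau)\,o_kY$.

An itinerary through terminals $v_0,\dots,v_n$, along relay paths of weights $z_1,\dots,z_n$, receives the weight

$$\frac{o_{v_0}\,z_1\cdots z_n\,d_{v_n}}{T_{v_0}\cdots T_{v_n}}.$$

This expression is unchanged when paths are reversed and supplies are exchanged with demands. The same load bound therefore holds for each destination $l$, with $d_l$ in place of $o_k$.

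Shortening the itineraries to simple paths gives a routing with total load at most $20LX$. Give both arcs of each edge $e$ the design value $\min\{1,100L(2+\ln\tau)Y_e\}$. The stated bound follows. $\square$

Our last result shows that the factor in Proposition 8 cannot be replaced by a constant, even on trees.

**Proposition 9**

*For every integer $r\ge1$, there is a two-way single-commodity instance on a tree with $\tau\le4(2r+1)^{2r}$, $Z(CO)\le2$, $Z(CD)\le2$ and $Z(CE)\ge r/2$. The ratio of $Z(CE)$ to the better one-sided bound is therefore $\Omega(\log\tau/\log\log\tau)$.*

**Proof:**

Let $s=2r+1$ and $n=s^{2r}$. The tree has a central transshipment node, joined by *spokes* to the following branches. Only the spokes have nonzero costs, and these are fixed costs.

- Branch $j$, for $0\le j\le2r$, has a spoke of cost $s^{j-1}$. The spoke leads to a terminal of size $ns^j$, which is an origin for even $j$ and a destination for odd $j$. If $j\ge1$, a terminal of the opposite kind and of size $ns^j-n$ is attached to it.
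- Each of $n$ *extra* branches has a spoke of cost 1. The spoke leads to a destination of demand $n$, to which an origin of supply $n-1$ is attached.

Thus even branches have a surplus $n$, odd branches a deficit $n$, and extra branches a deficit 1. We have $\delta=n-1$ and $t\le3n^2$, so $\tau\le4n$.

Open each spoke only in the direction of the net flow of its branch, with $y=s^{-j}$ on spoke $j$ and $y=1/n$ on the extra spokes. The cost is 2. Match supply and demand inside each branch as far as possible, and ship the rest as follows.

- For $CO$, each even branch $j\ge2$ sends $n$ units to branch $j-1$, and branch 0 sends one unit to each extra branch.
- For $CD$, each even branch $j<2r$ sends $n$ units to branch $j+1$, and branch $2r$ sends one unit to each extra branch.

Each solution satisfies the linking constraints of its relaxation.

Now take a solution to $CE$. Let $Q_{ij}$ be the amount shipped from the origin of branch $i$ to the destination of branch $j\ne i$. Both terminals of branch $j$ have size at most $ns^j$. By (4), if $i<j$, then $Q_{ij}$ is at most $ns^i$ times the design value of spoke $j$ directed away from the center. If $i>j$, it is at most $ns^j$ times the design value of spoke $i$ directed toward the center.

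Since $\sum_{i<j}s^i\le2s^{j-1}$, the sum of all $Q_{ij}$ is at most $2n$ times the cost paid on the numbered spokes. The origin of an extra branch ships out of that branch at most $n$ times the cost paid on its spoke. But the $r$ odd branches must each receive at least $n$ units from other branches. Hence $rn\le2n\,Z(CE)$. $\square$

## 5 Conclusions and Perspectives

On general networks, the pair labels of the extended formulation can improve on the marginal bound by a factor of order $\sqrt\kappa$, and by no more. This is also the price of restricting the Lagrangean multipliers to the additive form for which the linking subproblem reduces to sorting. On uncapacitated two-way networks with symmetric costs, solving the two one-sided relaxations separately recovers the extended bound within a polylogarithmic factor.

These results compare relaxations with one another. They do not bound the distance to the integer optimum, and three questions are left open:

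- The constant in front of $\sqrt\kappa$ is only located between $1/3$ and $2$.
- On two-way networks, the worst loss of the better one-sided bound lies between $\log\tau/\log\log\tau$ and $\log^2\tau$ in order of magnitude. We do not know whether the loss of the marginal bound is bounded by a constant there.
- We have made no experiments. It would be useful to compare the bounds on the multiple origin, multiple destination test problems of [5].

## References

[1] Bourgain J. (1985), *On Lipschitz Embedding of Finite Metric Spaces in Hilbert Space*, Israel Journal of Mathematics, 52, 46-52.

[2] Chekuri C., Even G., Gupta A. and Segev D. (2011), *Set Connectivity Problems in Undirected Graphs and the Directed Steiner Network Problem*, ACM Transactions on Algorithms, 7(2).

[3] Chouman M., Crainic T.G. and Gendron B. (2011), *Commodity Representations and Cutset-Based Inequalities for Multicommodity Capacitated Fixed-Charge Network Design*, Report CIRRELT-2011-56.

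[4] Croxton K.L., Gendron B. and Magnanti T.L. (2007), *Variable Disaggregation in Network Flow Problems with Piecewise Linear Costs*, Operations Research, 55, 146-157.

[5] Gendron B. and Crainic T.G. (1994), *Relaxations for Multicommodity Capacitated Network Design Problems*, Centre de recherche sur les transports, Université de Montréal.

[6] Geoffrion A.M. (1974), *Lagrangean Relaxation for Integer Programming*, Mathematical Programming Study, 2, 82-114.

[7] Kazemi A., Le Bodic P., Ernst A.T. and Krishnamoorthy M. (2021), *New Partial Aggregations for Multicommodity Network Flow Problems: An Application to the Fixed-Charge Network Design Problem*, Computers & Operations Research, 136.

[8] Pym J.S. (1969), *A Proof of the Linkage Theorem*, Journal of Mathematical Analysis and Applications, 27, 636-638.

[9] Räcke H. (2008), *Optimal Hierarchical Decompositions for Congestion Minimization in Networks*, Proceedings of the 40th ACM Symposium on Theory of Computing, 255-264.

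[10] Rardin R.L. and Choe U. (1979), *Tighter Relaxations of Fixed Charge Network Flow Problems*, Report J-79-18, Georgia Institute of Technology.

[11] Rardin R.L. and Wolsey L.A. (1993), *Valid Inequalities and Projecting the Multicommodity Extended Formulation for Uncapacitated Fixed Charge Network Flow Problems*, European Journal of Operational Research, 71, 95-109.
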